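\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Alignment and Non-Degeneracy of 3D Robot Swarms\\ via a Virtual Robot: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Bautista and Garc\'ia de Marina on $\SO$ control for source seeking. Robots with a common constant speed track a shared attitude whose angular velocity has a bounded unknown part. They start from a non-degenerate deployment, with attitude errors below $\pi$. The theorem gives two gain thresholds which together ensure that the headings converge exponentially to a prescribed cone and that the deployment never degenerates. We compare each robot with one virtual robot that starts with zero error. In unit quaternions the unknown term drops out of this comparison, and the theorem follows from two scalar differential inequalities. The argument also covers a step that the original proof justifies only for exact feed-forward, and it lowers the second threshold to one that does not depend on the radius of the swarm.
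\end{abstract}

\noindent\emph{Keywords:} Robot swarms, attitude control, source seeking, contraction, unit quaternions.

\section{Introduction}\label{sec:intro}

A team of vehicles searching for a gas leak, a radio beacon or an underwater vent has to climb a scalar field that it can only sample. By combining simultaneous readings, the team can estimate a direction in which the field grows \cite{acuaviva}. In three dimensions this estimate needs the vehicles not to lie in one plane. Vehicles that cannot slow down must therefore turn toward a changing direction without flattening their formation on the way.

Bautista and Garc\'ia de Marina \cite{source} address this task with the logarithmic feedback on $\SO$ of Bullo and Murray \cite{bullomurray}, which they had studied for a single robot in \cite{note}. Their main theorem gives explicit gains for alignment and non-degeneracy. Its proof combines two Lyapunov analyses based on the derivative of the logarithm, a comparison of metrics on $\SO$, a pairwise displacement lemma, and a perturbation bound for the covariance matrix. The displacement lemma is proved for exact feed-forward, where all attitude errors tend to zero. The theorem, however, concerns partial feed-forward, where they need not (Remark~\ref{rem:gap}). The two cases are linked by a remark in \cite[Section~3.3]{source} that the robots approach a common displaced equilibrium, but no estimate of this convergence is proved there. We know of no other proof of the theorem.

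In this paper, we prove the theorem with its original hypotheses and gains by making that remark quantitative. We add a virtual robot that starts with zero attitude error, and show that every real robot synchronizes with it exponentially. Up to a bounded error, the swarm then moves by a translation, which leaves its covariance unchanged. The proof needs no derivative of the logarithm, no estimate of the time spent near the singular set, and no eigenvalue perturbation theorem. Quaternions enter only in the analysis, so the controller is unchanged.

The tools themselves are familiar. Comparison with an auxiliary copy of a system is standard in contraction theory \cite{lohmiller,wang}, as is the fact that geodesically strongly convex potentials have contracting gradient flows \cite{wensing}. The cancellation of a common skew-symmetric drift in chordal distances is routine for the Lohe model on spheres \cite{lohe,chi}. We use these ideas but no result from those works. The alignment estimate is essentially that of \cite{note,source}, with a shorter derivation. What we add is the choice of comparison trajectory and the resulting proof of non-degeneracy.

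Section~\ref{sec:prelim} fixes the notation and states the problem. Section~\ref{sec:main} contains the whole proof and ends with the theorem. Section~\ref{sec:examples} examines the gain bound in two examples, and Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $e_1,e_2,e_3$ for the standard basis of $\mathbb{R}^3$, and $w^\wedge$ for the matrix of $v\mapsto w\times v$. The initial time is $0$.

\subsection{Rotations and Unit Quaternions}

A rotation $E\in\SO$ with $\tr E\neq-1$ has an angle $\theta\in[0,\pi)$ and a unit axis $n$, arbitrary if $\theta=0$. Its logarithm $\log E=\theta n^\wedge$ depends smoothly on $E$ and commutes with $E$.

We identify $\mathbb{R}^3$ with the pure quaternions. The quaternion norm is multiplicative and comes from the inner product $\langle a,a'\rangle=\Real(a\,\overline{a'})$ of $\mathbb{R}^4$. In particular, $\langle wa,a\rangle=\|a\|^2\Real w=0$ for pure $w$. The rotation $E$ corresponds to the unit quaternion
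\[
q=\cos\phi+n\sin\phi,\qquad \phi=\theta/2\in[0,\pi/2),
\]
through $Ev=qv\bar q$. This correspondence is a diffeomorphism onto the open hemisphere $\Real q>0$, so there is no sign ambiguity. It turns $\dot E=w^\wedge E$ into $\dot q=\frac12wq$.

\subsection{Robot Kinematics and Control Law}

Robot $i\in\{1,\dots,N\}$ has position $p_i\in\mathbb{R}^3$, attitude $R_i\in\SO$ and constant speed $s>0$, with
\begin{equation}\label{eq:kin}
\dot p_i=sR_ie_1,\qquad \dot R_i=R_i\Omega_i .
\end{equation}
The desired heading is $m_d=R_de_1$, where $R_d(t)\in\SO$ is the desired attitude. The following assumption is the setting of \cite[Section~3.2]{source}.

\begin{assum}[Shared reference]\label{as:ref}
All robots use the same $R_d$, and $\dot R_d=R_d(\Omega_d^{\mathrm k}+u^\wedge)$. The skew-symmetric matrix $\Omega_d^{\mathrm k}(t)$ is known, and the unknown vector $u(t)$ satisfies $\|u(t)\|\le\bar\omega$ for all $t\geq0$.
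\end{assum}

When the known part is the roll about $m_d$, we have $\|u\|=\|\dot m_d\|$, and the bound reads $\|\dot m_d\|\le\bar\omega$. We take $\Omega_d^{\mathrm k}$ and $u$ to be continuous. If they are only locally integrable, the same proofs apply with derivatives taken almost everywhere. If $R_d$ is computed from the positions, we regard it as a function of time along the run under study.

With the attitude error $E_i=R_d^\top R_i$ and a gain $k>0$, the control law of \cite{source} is
\begin{equation}\label{eq:law}
\Omega_i=-k\log E_i+E_i^\top\Omega_d^{\mathrm k}E_i .
\end{equation}
We attach the index $i$ to the quantities $\theta,\phi,n,q$ of $E_i$.

\subsection{The Deployment and Problem Formulation}

Let $x_i=p_i-\frac1N\sum_jp_j$ and $P=\frac1N\sum_ix_ix_i^\top$. The deployment is \emph{non-degenerate} if $\lmin(P)>0$. We set
\[
\lambda_0=\lmin(P(0)),\qquad D_0=\max_i\|x_i(0)\|,\qquad \delta_i=\arccos(m_d^\top R_ie_1),
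\]
so that $\delta_i$ is the heading error of robot $i$. As in \cite{source}, the tolerance is an angle $\delta^*\in(0,\pi]$.

\begin{problem}\label{prob}
Given a non-degenerate initial deployment, find a gain $k$ in \eqref{eq:law} for which
\begin{enumerate}
\item[(i)] every $\delta_i(t)$ converges exponentially to the interval $[0,\delta^*]$;
\item[(ii)] the deployment is non-degenerate at every $t\ge0$.
\end{enumerate}
\end{problem}

\section{Analysis of the $\SO$ Controller in Unit Quaternions}\label{sec:main}

Assumption~\ref{as:ref} is in force throughout, and we write $b:=\bar\omega/k$. By \eqref{eq:kin} and \eqref{eq:law},
\[
\dot E_i=-(\Omega_d^{\mathrm k}+u^\wedge)E_i+E_i\Omega_i=-(k\log E_i+u^\wedge)E_i .
\]
Hence the quaternion of every robot solves the same equation,
\begin{equation}\label{eq:q}
\dot q=-\bigl(k\phi\,n+\tfrac12u\bigr)q .
\end{equation}

\subsection{Alignment under an Unknown but Bounded Rotation}

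The first objective comes from the real part of \eqref{eq:q}.

\begin{prop}[Alignment]\label{prop:align}
If $b<\pi$ and $\theta_i(0)<\pi$, then the solution of \eqref{eq:q} exists for all $t\ge0$, and
\begin{equation}\label{eq:align}
\delta_i(t)\le\theta_i(t)\le b+\max\{\theta_i(0)-b,\,0\}\,e^{-kt}.
\end{equation}
\end{prop}

\begin{proof}
We drop the index. The real part of \eqref{eq:q} is $-\dot\phi\sin\phi=(k\phi+\frac12u^\top n)\sin\phi$. Thus, whenever $\theta>0$,
\[
\dot\theta=-k\theta-u^\top n\le-k(\theta-b).
\]
The function $e^{kt}(\theta-b)$ is therefore nonincreasing wherever it is positive, which gives the second inequality in \eqref{eq:align}. In particular $\theta\le\max\{\theta(0),b\}<\pi$, so $q$ stays in a compact part of the open hemisphere and exists for all time. The first inequality follows from $\cos\delta=e_1^\top Ee_1=\cos\theta+(1-\cos\theta)(n^\top e_1)^2\ge\cos\theta$.
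\end{proof}

\begin{remark}\label{rem:gap}
For a constant $u$ with $0<\|u\|<\pi k$, the error $E_i=\exp(-u^\wedge/k)$ is an equilibrium with $\theta_i>0$. The estimate $\theta_i(t)\le\theta_i(0)e^{-kt}$, on which the displacement lemma of \cite{source} rests, is thus false for \eqref{eq:law}. Relative velocities cannot be integrated by comparing each $R_i$ with $R_d$, and we need a different object of comparison.
\end{remark}

\subsection{Deployment Dispersion Relative to a Virtual Robot}

Let robot $0$ be a virtual robot that obeys \eqref{eq:kin} and \eqref{eq:law} for the same signals $R_d$ and $\Omega_d^{\mathrm k}$, with $p_0(0)=0$ and $R_0(0)=R_d(0)$. It is not counted in $P$, and no real robot has to compute it. If $b<\pi$, Proposition~\ref{prop:align} shows that it exists for all time and that $\phi_0(t)\le b/2$.

\begin{lemma}[Common translation]\label{lem:disp}
If $b<\pi$ and $\theta_i(0)<\pi$, then for all $t\ge0$,
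\begin{equation}\label{eq:disp}
\|p_i(t)-p_i(0)-p_0(t)\|<\rho:=\frac{4\sqrt2\,s}{k\cos(b/2)} .
\end{equation}
\end{lemma}

\begin{proof}
Put $c=\cos\phi$ and $g=\phi/\sin\phi$, with $g=1$ at $\phi=0$. Since $nq\sin\phi=cq-1$, equation \eqref{eq:q} reads
\[
\dot q=kg\,(1-cq)-\tfrac12uq .
\]
Let $d=q_i-q_0$. Then $\langle ud,d\rangle=0$ and $\langle 1,d\rangle=c_i-c_0$. As $q_i$ and $q_0$ are unit vectors, we also have $\langle q_i,d\rangle=-\langle q_0,d\rangle=\frac12\|d\|^2$. Subtracting the equations for $q_i$ and $q_0$ and pairing with $d$ gives
\begin{equation}\label{eq:key}
\frac{\mathrm d}{\mathrm dt}\|d\|^2=2k\,(g_i-g_0)(c_i-c_0)-k\,(g_ic_i+g_0c_0)\,\|d\|^2 .
\end{equation}
On $[0,\pi/2)$, the function $g\geq1$ increases and the function $c>0$ decreases. Hence the first term on the right is nonpositive, and $g_ic_i+g_0c_0\ge c_0\ge\cos(b/2)$. Since $\|d(0)\|^2=2-2c_i(0)<2$, it follows that
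\[
\|d(t)\|<\sqrt2\,\exp\bigl(-\tfrac12kt\cos(b/2)\bigr).
\]
Finally,
\[
\|\dot p_i-\dot p_0\|=s\,\|q_ie_1\bar q_i-q_0e_1\bar q_0\|=s\,\|d\,e_1\bar q_i+q_0e_1\bar d\,\|\le2s\|d\|,
\]
and integration in time yields \eqref{eq:disp}.
\end{proof}

The virtual robot alone supplies the decay rate in \eqref{eq:key}. This is why the bound is uniform even when a real robot starts arbitrarily close to the singular set $\tr E_i=-1$. We now pass from positions to the covariance.

\begin{prop}[Covariance]\label{prop:cov}
If $b<\pi$ and $\theta_i(0)<\pi$ for all $i$, then $\sqrt{\lmin(P(t))}>\sqrt{\lambda_0}-\rho$ for all $t\ge0$.
\end{prop}

\begin{proof}
For a unit vector $v$, the number $\sqrt{v^\top P(t)v}$ is the standard deviation of $v^\top p_1(t),\dots,v^\top p_N(t)$. Standard deviation is a seminorm on $\mathbb{R}^N$ that vanishes on constant vectors and is at most the largest absolute entry. By \eqref{eq:disp}, each $v^\top p_i(t)$ differs from $v^\top p_i(0)$ by the common constant $v^\top p_0(t)$ plus a term of size less than $\rho$. Hence $\sqrt{v^\top P(t)v}>\sqrt{v^\top P(0)v}-\rho\geq\sqrt{\lambda_0}-\rho$. Now take for $v$ an eigenvector of $\lmin(P(t))$.
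\end{proof}

It remains to insert the gains. The first assertion below is the main theorem of \cite{source}, which takes $k=\max\{k_1,k_2\}$.

\begin{thm}\label{thm:main}
Let $N$ robots obey \eqref{eq:kin} and \eqref{eq:law} under Assumption~\ref{as:ref}, with $\lambda_0>0$ and $\tr E_i(0)\ne-1$ for all $i$. Given $0<\mu^*\le\delta^*\le\pi$, set
\[
k_1=\frac{\sqrt2\,\bar\omega}{\mu^*},\qquad
k_2=\frac{2\pi s}{\sqrt{D_0^2+\lambda_0}-D_0},\qquad
k_3=\frac{17\,s}{\sqrt{\lambda_0}} .
\]
Every gain $k\ge\max\{k_1,k_2\}$ solves Problem~\ref{prob}. More precisely, $k_3<k_2$, and every $k\ge\max\{k_1,k_3\}$ gives, for all $i$ and all $t\ge0$,
\begin{equation}\label{eq:final}
\delta_i(t)\le\frac{\delta^*}{\sqrt2}+\pi e^{-kt},\qquad
\sqrt{\lmin(P(t))}>\sqrt{\lambda_0}-\frac{17\,s}{k}\ge0 .
\end{equation}
\end{thm}

\begin{proof}
From $3\lambda_0\le\tr P(0)\le D_0^2$ we obtain
\[
k_2=\frac{2\pi s\,\bigl(D_0+\sqrt{D_0^2+\lambda_0}\bigr)}{\lambda_0}\ge\frac{2\pi(\sqrt3+2)\,s}{\sqrt{\lambda_0}}>k_3 .
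\]
Let $k\ge\max\{k_1,k_3\}$. Then $b\le\delta^*/\sqrt2\le\pi/\sqrt2$, so $\cos(b/2)\ge1-b^2/8\ge1-\pi^2/16>1/3$ and $\rho<12\sqrt2\,s/k<17s/k$. Propositions~\ref{prop:align} and~\ref{prop:cov} now give \eqref{eq:final}, which implies (i) and (ii).
\end{proof}

\begin{remark}
Each estimate at time $t$ uses the reference only on $[0,t]$. If the bound on $u$ eventually fails, as it may near the source of the field, then \eqref{eq:final} still holds up to that moment.
\end{remark}

\section{Examples}\label{sec:examples}

We first evaluate the bounds on the four-robot simulation of \cite{source}. The values reported there are $s=0.6$, $\bar\omega=\pi/20$, $\lambda_0=0.07$, $k_1=0.55$ and $k_2=413$. They give $k_3\approx38.6$. Proposition~\ref{prop:cov}, used directly, already certifies $k=13$, for which $\rho<0.262<\sqrt{\lambda_0}$. Neither bound covers the gain $0.55$ used in that simulation.

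The second example shows that the order $s/\sqrt{\lambda_0}$ cannot be improved in general. Take $R_d\equiv I$, $\Omega_d^{\mathrm k}=0$ and $\bar\omega=0$, so that $k_1=0$. Place four robots at $(\pm L,0,h)$ and $(0,\pm L,-h)$ with $L\ge\sqrt2\,h>0$. Then $P(0)=\operatorname{diag}(L^2/2,L^2/2,h^2)$ and $\lambda_0=h^2$. For $\beta\in(0,\pi)$, start the upper pair at the attitude $\exp(\beta e_2^\wedge)$ and the lower pair at its inverse. The attitudes of the two pairs are then $\exp(\pm\beta e^{-kt}e_2^\wedge)$, and their heights are
\[
\pm\Bigl(h-\frac sk\int_{\beta e^{-kt}}^{\beta}\frac{\sin y}{y}\,\mathrm dy\Bigr).
\]
Since $\int_0^\pi y^{-1}\sin y\,\mathrm dy>1.85$, for every $k\le1.85\,s/\sqrt{\lambda_0}$ there is a $\beta<\pi$ for which the robots become coplanar in finite time. The constant $17$ in Theorem~\ref{thm:main} is thus within a factor of ten of the best one.

\section{Conclusion}\label{sec:conclusion}

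We derived the theorem of \cite{source} from the single quaternion equation \eqref{eq:q}. Its real part gives alignment, and the distance to the solution with zero initial error gives non-degeneracy. The unknown rotation cancels in that distance because it is the same for all robots. The argument therefore does not cover robots that track different local estimates of the ascending direction, and that case is a natural next step.

\end{document}
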